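\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Heterogeneous coupled systems]{Asymptotic behaviour of heterogeneous
coupled systems in discrete and continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

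\begin{abstract}
We study infinite chains of linear recurrence relations in which each agent is
driven by its predecessor and the coefficients vary arbitrarily, within fixed
bounds, from agent to agent. The uncoupled agents are assumed to be uniformly
exponentially stable and to have scalar transfer functions with unit static
gain. For $1\le p\le\infty$ and $N\ge2$ we give necessary and sufficient
conditions, in terms of products of these functions, for the system operator
$T$ to be power-bounded on $\ell^p$ with $\|T^n(I-T)\|=O(n^{-1/N})$. Under these
conditions we characterise the convergent solutions through Ces\`aro averages
of the initial data and estimate their rate of convergence. For $N=2$ this
estimate has a converse, with an unavoidable logarithm at the endpoint. Our
results extend a theorem of Paunonen and Seifert, which concerns identical
agents with one particular family of transfer functions. For the rate
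$t^{-1/2}$ we obtain the corresponding characterisation in continuous time.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Imagine a doubly infinite line of agents in the complex plane, each pursuing the
one before it with its own degree of eagerness, so that the positions obey
\begin{equation}\label{eq:toy}
x_k(n+1)=(1-\alpha_k)x_k(n)+\alpha_kx_{k-1}(n),\quad k\in\ZZ,\ n\ge0.
\end{equation}
An agent with $\alpha_k<1$ stops short of its target, and one with $\alpha_k>1$
overshoots it. When all the $\alpha_k$ equal a single number in $(0,1)$,
Paunonen and Seifert \cite{PS18} determined which initial configurations
converge, found the limit and obtained the optimal rate $n^{-1/2}$. For agents
which are not alike one has to ask (i) which arrangements of the agents give a
stable system, (ii) how the arrangement affects the limit and (iii) how it
affects the rate.

We address these questions for the recurrence
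\begin{equation}\label{eq:rec}
x_k(n+1)=A_kx_k(n)+B_kC_{k-1}x_{k-1}(n),\quad k\in\ZZ,\ n\ge0,
\end{equation}
written as $x(n+1)=Tx(n)$ on $\ell^p(\CC^m)$, $1\le p\le\infty$. We assume that
the coefficient matrices are bounded in $k$, that the eigenvalues of the $A_k$
lie in a compact subset of the open unit disc, and that
$C_k(\lambda-A_k)^{-1}B_k=\phi_k(\lambda)I$ for scalar functions $\phi_k$ with
$\phi_k(1)=1$. We require no periodicity, slow variation or positivity, and
individual agents may amplify disturbances. The main theorem of Paunonen and
Seifert \cite[Theorem~2.7]{PS18} concerns the case in which the coefficients do
not depend on $k$ and $\phi_k(\lambda)=\alpha^j(\lambda-1+\alpha)^{-j}$ for some
$\alpha\in(0,1)$ and $j\in\NN$.

Our first main result, Theorem~\ref{thm:main}, identifies all such systems that
are stable with a polynomial rate. For any real $N\ge2$, the operator $T$ is
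power-bounded with $\|T^n(I-T)\|=O(n^{-1/N})$ if and only if
\[
\prod_{k\in J}|\phi_k(e^{i\theta})|\le K\exp\big(-c|J||\theta|^N\big),
\quad|\theta|\le\pi,
\]
uniformly over finite intervals $J\subset\ZZ$ and, when $p\ne2$, the phases of
the products $\prod_{k\in J}\phi_k(e^{i\theta})$ are affine up to a bounded
error on intervals where the products are not small. The phase condition is
automatic for $N=2$. For these systems Theorem~\ref{thm:asymp} describes the
convergent solutions and their limits, and it converts the rate $n^{-\gamma}$,
$0<\gamma\le1$, for certain Ces\`aro averages of the initial data into the rate
$n^{-\gamma/N}$ for the solution. If $N=2$ and $\gamma<1$, the two rates are
equivalent. The order of the agents matters. For instance, we exhibit two types
of agent, each unstable on $\ell^p$ for $p\ne2$ when used alone, whose mixtures
are stable exactly when the imbalance between the types on intervals of length
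$l$ is $O(l^{3/4})$.

The closest earlier work deals with identical agents. The continuous-time
problem was treated in \cite{PS17}, with a logarithmic loss in the rate when
$p\ne2$. The loss was removed in \cite{PS18} for a special family of
characteristic functions and in \cite{PS20} for a class of totally monotonic
ones, in both cases by means of a theorem of Dungey \cite{Dun08}; see also the
survey \cite[Section~4.4]{BS22}. For identical agents $T$ is a convolution, and
the competition between dissipation and dispersion is familiar from Thom\'ee's
stability theorem for difference schemes \cite{Tho65}; see also
\cite{BTW75,CF22,DSC14}. In control theory, uniform bounds for products of
transfer functions express the \emph{string stability} of heterogeneous platoons
\cite{MBL19,SH07}, which is a property of signals passing along the chain. Our
problem concerns initial data spread over the whole chain, and there is no
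Fourier transform in $k$ to connect the two. The main new step is to show that,
under a polynomial damping condition, string stability on $\ell^p$ is equivalent
to power-boundedness on $\ell^p$ (Proposition~\ref{prp:transfer}). This is done
by an induction on scales which ends after a bounded number of steps and
therefore loses no logarithm.

Section~\ref{sec:gen} develops the general theory and ends with the two main
theorems. Section~\ref{sec:ex} applies them to \eqref{eq:toy} and to chains
built from finitely many types of agent. In Section~\ref{sec:cont} we transfer
the case $N=2$ to continuous time, and Section~\ref{sec:cont_ex} treats a
platoon of non-identical vehicles.

We give $\CC^m$ the Euclidean norm and write $\ell^p(\CC^m)$ for
$\ell^p(\ZZ,\CC^m)$, $S$ for the right shift, $R(\lambda,T)=(\lambda-T)^{-1}$,
$\DD$ for the open unit disc and $\T$ for its boundary. A \emph{block} is a
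finite set of consecutive integers, for which we use interval notation such as
$(j,k]$. The letters $c$ and $K$ denote positive constants which may change from
line to line. These, and the constants implicit in $\lesssim$, $\asymp$ and $O$,
may depend on the system and on fixed parameters such as $p$, $N$ or the order of
a derivative, but never on blocks, agents, times or frequencies. For a smooth
$2\pi$-periodic function $F$ we put
$\check F(t)=\frac1{2\pi}\int_{-\pi}^\pi e^{it\theta}F(\theta)\,\dd\theta$,
$t\in\ZZ$, and we write $y\mapsto\hat y$ for the inverse transformation. If
$\|F\|_{\MM_p}$ is the norm of convolution with $\check F$ on $\ell^p$ and $p'$
is the conjugate exponent, then
\[
\sup|F|=\|F\|_{\MM_2}\le\|F\|_{\MM_p}=\|F\|_{\MM_{p'}}\le\|F\|_{\MM_1}
=\sum_t|\check F(t)|.
\]
If $F$ vanishes on $[-\pi,\pi]$ outside an interval $\Delta$, then Parseval's
identity and the Cauchy--Schwarz inequality with weight $1+|\Delta|^2t^2$ give
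the Carlson--Beurling inequality
\begin{equation}\label{eq:CB}
\|F\|_{\MM_1}\lesssim\sup|F|+|\Delta|\sup|F'|.
\end{equation}

\section{The discrete-time system}\label{sec:gen}

Fix $m,r\in\NN$ and $1\le p\le\infty$, and let $X=\ell^p(\CC^m)$. Let $A_k$,
$B_k$ and $C_k$ be matrices of sizes $m\times m$, $m\times r$ and $r\times m$,
and write $A$, $B$ and $C$ for the corresponding diagonal operators. Then
\eqref{eq:rec} becomes
\[
x(n+1)=Tx(n),\quad x(0)=x_0\in X,\qquad\text{where }T=A+BSC.
\]
The following assumptions are in force throughout this section.
\begin{enumerate}
\item[(A1)] The matrices $A_k,B_k,C_k$ are bounded in $k$, and there is
$\rho<1$ such that all eigenvalues of all the $A_k$ have modulus at most $\rho$.
\item[(A2)] There are scalar functions $\phi_k$ with $\phi_k(1)=1$ and
$C_kR(\lambda,A_k)B_k=\phi_k(\lambda)I$ for $|\lambda|>\rho$.
\end{enumerate}
When $r=1$, (A2) asks only that $\phi_k(1)=1$. For a block $J$ and $t>0$ let
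\[
\Phi_J(\theta)=\prod_{k\in J}\phi_k(e^{i\theta}),\qquad
\omega(t)=\sup\big\{|\theta\,\Phi_J(\theta)|:|J|\ge t,\ |\theta|\le\pi\big\},
\]
and let $g_J=\check\Phi_J$. Given a real number $N\ge2$, we consider a damping
condition, a string stability condition and a phase condition.
\begin{enumerate}
\item[(D$_N$)] There are $K,c>0$ such that
$|\Phi_J(\theta)|\le Ke^{-c|J||\theta|^N}$ for all blocks $J$ and all
$|\theta|\le\pi$.
\item[(S$_p$)] $\sup_J\|\Phi_J\|_{\MM_p}<\infty$.
\item[(P)] For each $\eta>0$ there is $K_\eta$ such that, whenever $J$ is a
block and $|\Phi_J|\ge\eta$ on an interval $\Delta\subset[-\pi,\pi]$, a
continuous branch of $\arg\Phi_J$ differs on $\Delta$ from some affine function
by at most $K_\eta$.
\end{enumerate}

We first record some consequences of (A1) and (A2). By Cramer's rule,
$R(\lambda,A_k)$ is bounded near $\T$, uniformly in $k$. Hence each derivative of
$\theta\mapsto R(e^{i\theta},A_k)$ is uniformly bounded, and $\|A_k^t\|$ decays
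exponentially, uniformly in $k$. There is also $\theta_0\in(0,1)$ such that the
functions $\psi_k(\theta)=\log\phi_k(e^{i\theta})$, with $\psi_k(0)=0$, are
holomorphic and bounded by $1$ for $|\theta|<2\theta_0$. Put
$\tau_k=-\phi_k'(1)$, and let $\psi_J$ and $\tau_J$ be the sums of $\psi_k$ and
$\tau_k$ over $J$. Then
\begin{equation}\label{eq:taylor}
\psi_J(\theta)=-i\tau_J\theta+O(|J|\theta^2),\qquad
|\psi_J^{(\nu)}(\theta)|\lesssim|J|,\qquad|\theta|\le\theta_0.
\end{equation}
Define $\xi_k$ by $\xi_0=0$ and $\xi_k-\xi_{k-1}=\tau_k$, and let $s_k=\re\xi_k$.
We think of $s_k-s_j$ as the time a signal needs to travel from agent $j$ to
agent $k$.

Let $T^t_{kj}$ be the $(k,j)$ entry of $T^t$, with $T^t_{kj}=0$ for $t<0$. This
entry vanishes unless $0\le k-j\le t$, and $T^t_{kk}=A_k^t$ for $t\ge0$. Solving
$(\lambda-T)y=x$ by forward substitution for large $|\lambda|$ and continuing
analytically, we obtain
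\begin{equation}\label{eq:gen}
\sum_te^{-i(t+1)\theta}T^t_{kj}
=R(e^{i\theta},A_k)B_k\,\Phi_{(j,k)}(\theta)\,C_jR(e^{i\theta},A_j),\quad j<k.
\end{equation}
In particular $C_kT^t_{kj}B_j=g_{[j,k]}(t+1)I$ for $j\le k$. Note also that
$g_J(t)=0$ for $t<|J|$ and that $\sum_tg_J(t)=1$.

Our first three results need only the following weak form of (D$_N$):
\begin{equation}\label{eq:W}
|\Phi_J(\theta)|\lesssim|J|^Ne^{-c|J||\theta|^N},\quad J\ne\emptyset,\
|\theta|\le\pi.
\end{equation}
We fix the exponents $\beta=1/(2N)$ and $\kappa=1-\beta/2$.

\begin{lem}\label{lem:loc}
Assume \eqref{eq:W}, and let $a>0$ and $\nu\in\NN\cup\{0\}$.
\begin{enumerate}
\item[\textup{(a)}] We have $|\Phi_J^{(\nu)}(\theta)|\lesssim|J|^{-a}$ for
$|J|^{-\beta}\le|\theta|\le\pi$, and
$|\Phi_J(\theta)|\lesssim(1+|J||\theta|)^{3N}$ for $|\theta|\le\pi$.
\item[\textup{(b)}] If $j\le k$ and $|t-s_k+s_j|\ge(k-j+1)^\kappa$, then
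$\|T^t_{kj}\|\lesssim|t-s_k+s_j|^{-a}$.
\item[\textup{(c)}] There is $\Lambda\ge\max\{1,\sup_k|\tau_k|\}$ such that
\[
\tfrac12(k-j)-\Lambda\le s_k-s_j\le\Lambda(k-j),\quad j\le k.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $l=|J|$. The function $\Phi_J^{(\nu)}$ is a sum of $l^\nu$ terms. Each
term is a product of at most $\nu$ derivatives of single factors and at most
$\nu+1$ functions $\Phi_{J'}$ with $J'\subset J$, one of these blocks having
length at least $(l-\nu)/(\nu+1)$. Since $l|\theta|^N\ge l^{1/2}$, the first
estimate follows from \eqref{eq:W}. Taking $\theta=\pm\theta_0l^{-1/2}$ in
\eqref{eq:taylor} and \eqref{eq:W} gives
\begin{equation}\label{eq:imtau}
|\im\tau_J|\lesssim l^{1/2}\log(2l)\lesssim l^{2/3}.
\end{equation}
Thus $|\Phi_J(\theta)|\lesssim1$ for $|\theta|\le\theta_0l^{-2/3}$. For all other
$\theta$ we have $l^N\lesssim(l|\theta|)^{3N}$.

(b) The case $j=k$ is clear. Let $j<k$, $l=k-j+1$ and $J=(j,k)$, let $b$ be an
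integer nearest to $s_k-s_j$, and let $F$ be the function in \eqref{eq:gen}. We
claim that the $\nu$th derivative of $e^{ib\theta}F(\theta)$ is
$O(l^{N+\nu(1-\beta)})$. This is trivial for bounded $l$, and for
$|\theta|\ge|J|^{-\beta}$ it follows from (a). For large $l$ and
$|\theta|\le|J|^{-\beta}$, \eqref{eq:taylor} and \eqref{eq:imtau} show that
$\psi_J(\theta)+ib\theta$ has first derivative $O(l^{1-\beta})$ and higher
derivatives $O(l)$. Since $\beta\le1/4$, the claim follows from the chain rule
and \eqref{eq:W}. With $D=|t-s_k+s_j|\ge l^\kappa$, integration by parts now
gives
\[
\|T^t_{kj}\|\lesssim l^{N+\nu(1-\beta)}D^{-\nu}
\le D^{(N+\nu(1-\beta))/\kappa-\nu}.
\]
As $1-\beta<\kappa$, it suffices to take $\nu$ large.

(c) Only the lower bound for large $k-j$ needs proof. If $s_k-s_j\le(k-j)/2$,
then (b) gives $1=\sum_{t\ge k-j}g_{[j,k]}(t+1)=O(1/(k-j))$, which is impossible
for large $k-j$.
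\end{proof}

To exploit this localisation we use an elementary inequality. Let $H$ be a
matrix, possibly with matrix entries, whose rows and columns carry real labels,
and let $V>0$. For $\nu\in\ZZ$ let $H_\nu$ be the submatrix formed by the columns
with labels in $[\nu V,(\nu+1)V)$ and the rows with labels in
$[(\nu-1)V,(\nu+2)V)$. Each row meets at most three of the $H_\nu$, so by Schur's
test the operator norms on $\ell^p$ satisfy
\begin{equation}\label{eq:band}
\|H\|\le3\sup_\nu\|H_\nu\|+\mathcal R.
\end{equation}
Here $\mathcal R$ is the supremum of the row and column sums of the norms of
those entries whose two labels differ by at least $V$.

We next introduce the output and input maps of agent $k$,
\[
(\OO_kx)(t)=\sum_jC_kT^t_{kj}x_j,\quad t\in\ZZ,\qquad
(\II_ku)_j=\sum_{t\ge0}T^t_{jk}B_ku(t),\quad j\in\ZZ,
\]
where $x\in X$ and $u$ is a finitely supported sequence in $\CC^r$. The semigroup
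law and \eqref{eq:gen} give
\begin{align}
(\OO_kx)(t)&=(\OO_kT^{t_0}x)(t-t_0),&&t\ge t_0\ge0,\label{eq:O1}\\
\OO_kx&=g_{(k',k]}*\OO_{k'}x,&&\text{if $k'\le k$ and $x_j=0$ for $j>k'$.}
\label{eq:O2}
\end{align}
The following proposition is the core of the argument. In the language of systems
theory it asserts uniform infinite-time admissibility.

\begin{prp}\label{prp:adm}
Assume \eqref{eq:W}, and suppose that $T$ is power-bounded or that
\textup{(S$_p$)} holds. Then $\OO_k$ and $\II_k$ are bounded with respect to the
$\ell^p$-norms, uniformly in $k$.
\end{prp}

\begin{proof}
\emph{Step 1: a smoothed estimate.} Fix an integer $\mu\ge3N+2$. For $w\in\NN$
let $h$ be the $\mu$-fold convolution power of the uniform probability
distribution on $\{0,\dots,w-1\}$, so that
$|\hat h(\theta)|\lesssim(1+w|\theta|)^{-\mu}$ for $|\theta|\le\pi$. For integers
$W\ge w$ put
\[
H_{k,W}x=h*\OO_k\big(1_{(k-W,k]}x\big),\qquad\Gamma(W)=\sup_k\|H_{k,W}\|.
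\]
We show that, with a constant independent of $w$,
\begin{equation}\label{eq:smooth}
\Gamma(W)\lesssim1,\quad w\le W\le w^{4N}.
\end{equation}
Label row $t$ of $H_{k,W}$ by $t$ and column $j\in(k-W,k]$ by $s_k-s_j$, and let
$V=\lceil W^\kappa\rceil+\mu w$. By Lemma~\ref{lem:loc}(b), the norms of all
entries whose labels differ by at least $V$ have sum $O(1)$.

Suppose first that $W\le K_0w$ for a fixed $K_0$. The remaining entries then
occupy $O(w)$ rows and columns. By \eqref{eq:gen} and Lemma~\ref{lem:loc}(a),
each of them is bounded by a multiple of
\[
\int_{-\pi}^\pi(1+w|\theta|)^{-\mu}(1+W|\theta|)^{3N}\,\dd\theta\lesssim w^{-1}.
\]
Hence $\Gamma(W)\lesssim1$ in this case, with a constant depending on $K_0$.

For general $W$ we claim that
\begin{equation}\label{eq:induct}
\Gamma(W)\lesssim1+\Gamma(K_1V)
\end{equation}
for a fixed integer $K_1\ge4$. By \eqref{eq:band} it is enough to estimate the
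submatrices $H_\nu$ of $H_{k,W}$. Let $x$ be supported on the columns of $H_\nu$.
By Lemma~\ref{lem:loc}(c) we may choose $K_1$ so that these columns lie in a
block $(k'-K_1V,k']$ with $k'\le k$. If (S$_p$) holds, then \eqref{eq:O2} gives
\[
\|H_{k,W}x\|=\|g_{(k',k]}*H_{k',K_1V}x\|\lesssim\Gamma(K_1V)\|x\|.
\]
If instead $T$ is power-bounded, let $t_0=\max\{0,(\nu-2)V\}$. For every row $t$
of $H_\nu$ we have
\[
(H_{k,W}x)(t)=(H_{k,4V}T^{t_0}x)(t-t_0).
\]
Indeed, \eqref{eq:O1} applies because $h$ is supported in $[0,V)$. Moreover
$t-t_0<4V$, and before time $4V$ the output at $k$ depends only on the initial
states in $(k-4V,k]$. Thus $\|H_\nu\|\lesssim\Gamma(4V)\le\Gamma(K_1V)$, and
\eqref{eq:induct} holds in both cases.

If $W\lesssim w^\gamma$ with $\gamma\ge1$, then
$K_1V\lesssim w^{\max\{1,\kappa\gamma\}}$. Starting from $\gamma=4N$, we
therefore reach the case $W\le K_0w$ after a number of applications of
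\eqref{eq:induct} which depends only on $N$. This proves \eqref{eq:smooth}.

\emph{Step 2: removing the smoothing.} Let $x$ be supported where
$n\le k-j<2n$, and let $y=\OO_kx$. Then $y\in\ell^1$ and
\[
\hat y(\theta)=e^{i\theta}\sum_j\Phi_{(j,k]}(\theta)C_jR(e^{i\theta},A_j)x_j.
\]
Let $\chi_n(\theta)=\chi(n^\beta\theta)$, where $\chi$ is smooth, equal to $1$ on
$[-1,1]$ and supported in $[-2,2]$. By Lemma~\ref{lem:loc}(a) and \eqref{eq:CB},
the coefficients of $(1-\chi_n)\hat y$ have $\ell^1$-norm $O(\|x\|/n)$. Also
$\|(1-e^{-i\theta})\chi_n\|_{\MM_1}\lesssim n^{-\beta}$ by \eqref{eq:CB}. Hence
\[
\|y-Sy\|\lesssim n^{-\beta}\|y\|+n^{-1}\|x\|.
\]
Take $w=\lceil(2n)^{1/(4N)}\rceil$ and $W=2n$. Then $wn^{-\beta}\to0$, so for
large $n$
\[
\|y-h*y\|\le\mu w\|y-Sy\|\le\tfrac12\|y\|+\|x\|.
\]
Together with \eqref{eq:smooth} this gives $\|y\|\lesssim\|x\|$. For bounded $n$
the same estimate is trivial.

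\emph{Step 3: conclusion.} Given $x\in X$, let $x^{(\nu)}$ be its part on
$\{j:2^\nu\le k-j<2^{\nu+1}\}$. By Lemma~\ref{lem:loc}(b) and (c), the part of
$\OO_kx^{(\nu)}$ outside $[2^{\nu-2},2^{\nu+2}\Lambda]$ has $\ell^1$-norm
$O(2^{-\nu}\|x\|)$. These intervals have bounded overlap, and the contribution of
$x_k$ is harmless. Step~2 therefore gives $\|\OO_kx\|\lesssim\|x\|$.

Finally, after reversing the order of the agents, the transpose of $T$ is the
system with coefficients $(A_{-k}^\top,C_{-k}^\top,B_{-k}^\top)$ and
characteristic functions $\phi_{-k}$. It satisfies our hypotheses on $\ell^{p'}$,
and its output maps are the transposes of the $\II_k$. So the $\II_k$ are
uniformly bounded as well.
\end{proof}

We can now pass back and forth between powers of $T$ and signals travelling along
the chain.

\begin{prp}\label{prp:transfer}
Assume \eqref{eq:W}. Then $T$ is power-bounded if and only if \textup{(S$_p$)}
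holds. In that case there is $c>0$ such that, for all large $n$,
\begin{align*}
\sup_{|J|\ge2n}\|(1-e^{i\theta})\Phi_J\|_{\MM_p}
&\lesssim\|T^n(I-T)\|+n^{-1},\\
\|T^n(I-T)\|&\lesssim\sup_{|J|\ge cn}\|(1-e^{i\theta})\Phi_J\|_{\MM_p}+n^{-1}.
\end{align*}
\end{prp}

\begin{proof}
Suppose that one of the two properties holds, so that
Proposition~\ref{prp:adm} applies. Let $f(\lambda)=1$ or $f(\lambda)=1-\lambda$.
We prove both inequalities with $f(e^{i\theta})$ and $f(T)$ in place of
$1-e^{i\theta}$ and $I-T$. The case $f=1$ then gives the equivalence. For a block
$J$ let $g$ be the coefficient sequence of $f(e^{i\theta})\Phi_J$.

Let $J=[j,k]$ have length $l\ge2n\ge4$. Since $C_k(T^tf(T))_{kj}B_j=g(t+1)I$ for
$t\ge0$, we have
\[
\big(\OO_kT^nf(T)\II_ju\big)(t)=\sum_{t'\ge0}g(t+n+1+t')u(t'),\quad t\ge0.
\]
Thus, if $v$ is supported in $(-l/4,0]$, the restriction of $g*v$ to
$[n+1,\infty)$ has norm $O(\|T^nf(T)\|\|v\|)$. This restriction is all of $g*v$,
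because $g(t)=0$ for $t<l-1$. By translation the same bound holds for every $v$
supported in a half-open interval of length $l/4$. With $V=(\Lambda+2)l$,
Lemma~\ref{lem:loc}(b) gives $\sum_{|t|\ge V}|g(t)|\lesssim1/l$. The first
inequality follows from \eqref{eq:band} applied to convolution with $g$.

For the second inequality let $L=\lfloor n/(6\Lambda)\rfloor$, and let $E_\nu$ be
the coordinate projection onto the block $(\nu L,(\nu+1)L]$. The operator
$E_{\nu'}T^nf(T)E_\nu$ vanishes unless $0\le\nu'-\nu\le K$, so it suffices to
estimate these operators one at a time. If $\nu'-\nu\le2$, then $s_k-s_j\le n/2$
for all the entries concerned, and Lemma~\ref{lem:loc}(b) shows that the norm is
$O(1/n)$. Otherwise let $a=(\nu+1)L$, $b=\nu'L+1$ and $J=(a,b)$, so that
$|J|\ge2L$. Factorising \eqref{eq:gen} and comparing coefficients gives
\[
(T^nf(T))_{kj}=\sum_{t,t'\ge0}T^t_{kb}B_b\,g(n-1-t-t')\,C_aT^{t'}_{aj},
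\quad j\le a<b\le k.
\]
Hence $E_{\nu'}T^nf(T)E_\nu=E_{\nu'}\II_b\mathcal H\OO_aE_\nu$, where
$(\mathcal Hy)(t)=(g*y)(n-1-t)$ for $t\ge0$. Since
$\|\mathcal H\|\lesssim\|f(e^{i\theta})\Phi_J\|_{\MM_p}$, the proof is complete.
\end{proof}

The damping condition can be recovered from the resolvent of $T$. The first half
of the next proof is the weighted perturbation argument of Combes and Thomas
\cite{CT73}.

\begin{lem}\label{lem:res}
Suppose that $\sigma(T)\subset\DD\cup\{1\}$ and that
$\|R(e^{i\theta},T)\|\lesssim|\theta|^{-N}$ for $0<|\theta|\le\pi$. Then
\eqref{eq:W} holds. If in addition the functions $\Phi_J$ are uniformly bounded,
then \textup{(D$_N$)} holds.
\end{lem}

\begin{proof}
Let $\lambda=e^{i\theta}\ne1$ and let $v\in\CC^r$ be a unit vector. The space
$X_j$ of sequences vanishing for $k<j$ is invariant under $BSC$. It is invariant
under $R(\lambda',T)$ for $|\lambda'|>1$, and hence under $R(\lambda,T)$. Put
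$z=e^{c|\theta|^N}$ and $T_z=A+zBSC$. If $c$ is small, a Neumann series shows
that $R(\lambda,T_z)$ exists, preserves $X_j$ and has norm $O(|\theta|^{-N})$.
Let $y$ be the image under this operator of the sequence whose only non-zero
entry is $B_jv$, in position $j$. Forward substitution gives
$C_ky_k=z^{k-j}\Phi_{[j,k]}(\theta)v$ for $k\ge j$. Therefore
$|\Phi_J(\theta)|\lesssim|\theta|^{-N}e^{-c|J||\theta|^N}$, which gives
\eqref{eq:W} for $|\theta|\ge1/|J|$. For smaller $\theta$ we use
$|\Phi_J(\theta)|\le(1+K|\theta|)^{|J|}\lesssim1$.

Now suppose that $|\Phi_J|\le K$ for all $J$, and that $|\Phi_J(\theta)|\ge1/2$
for some $J=[j,j+l)$. Then $|\Phi_{[j,k]}(\theta)|\ge1/(2K)$ for $k\in J$. Let
$x_k=\Phi_{[j,k)}(\theta)B_kv$ for $k\in J$ and $x_k=0$ otherwise, and let
$y=R(\lambda,T)x$. By induction,
\[
C_ky_k=(k-j+1)\Phi_{[j,k]}(\theta)v,\quad k\in J.
\]
So $\|y\|\gtrsim l^{1+1/p}$ and $\|x\|\lesssim l^{1/p}$, whence
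$l\lesssim|\theta|^{-N}$. There is thus a positive integer
$l_\theta\lesssim|\theta|^{-N}$ such that $|\Phi_J(\theta)|\le1/2$ whenever
$|J|=l_\theta$. Subdividing an arbitrary block gives
$|\Phi_J(\theta)|\le K2^{-\lfloor|J|/l_\theta\rfloor}$, which implies (D$_N$).
\end{proof}

It remains to make (S$_p$) explicit. The tools in the following proof, namely
\eqref{eq:CB} and van der Corput's lemma, are those used for powers of a single
function in \cite{BTW75,Tho65}. Here the set on which $\Phi_J$ is large may have
several components, so we decompose along the level sets of $|\Phi_J|$.

\begin{prp}\label{prp:phase}
Assume \textup{(D$_N$)}.
\begin{enumerate}
\item[\textup{(a)}] If $N=2$, or if \textup{(S$_p$)} holds for some $p\ne2$, then
\textup{(P)} holds.
\item[\textup{(b)}] If \textup{(P)} holds, then so does \textup{(S$_1$)}, and
\[
\|(1-e^{i\theta})\Phi_J\|_{\MM_1}\lesssim\omega(|J|/3)+|J|^{-1},
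\quad J\ne\emptyset.
\]
\end{enumerate}
\end{prp}

\begin{proof}
For blocks of bounded length all the assertions are trivial; in the case of (P)
this is because $|(\arg\Phi_J)'|\le|\Phi_J'|/\eta$. So let $l=|J|$ be large and
put $\Omega=[-l^{-\beta},l^{-\beta}]$. Fix an integer $d\ge1+1/\beta$. For
$J'\subset J$ let $P_{J'}$ be the Taylor polynomial of $\psi_{J'}$ at $0$ of
degree $d$. By \eqref{eq:taylor}, $\psi_{J'}-P_{J'}$ and its first two
derivatives are $O(1)$ on $\Omega$. All norms on the polynomials of degree at
most $d$ are equivalent, so for every interval $\Delta\subset\Omega$
\begin{equation}\label{eq:poly}
\sup_\Delta|u|+|\Delta|\sup_\Delta|u'|\lesssim
1+\frac1{|\Delta|}\int_\Delta|u(\theta)|\,\dd\theta
\end{equation}
whenever $u$ is the sum of an affine function and $\re\psi_{J'}$ or
$\im\psi_{J'}$.

(a) Suppose that $|\Phi_J|\ge\eta$ on $\Delta$, and allow constants to depend on
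$\eta$. By (D$_N$) we have $l|\theta|^N\lesssim1$ on $\Delta$, so
$\Delta\subset\Omega$ for large $l$. If $N=2$, (P) now follows from
\eqref{eq:taylor}. In the other case we may assume by duality that $p<2$. Let
$\delta=|\Delta|$ and $D=\delta^2\sup_\Delta|\im P_J''|$. It suffices to show
that $D\lesssim1$.

By Markov's inequality for polynomials, $|\im P_J''|\ge D/(2\delta^2)$ on a
subinterval of $\Delta$ of length comparable to $\delta$. Let $F$ be a fixed
smooth bump function rescaled to this subinterval, and let $y=g_J*\check F$. We
have $\|\check F\|_1\lesssim1$ and $\|\check F\|_\infty\lesssim\delta$, so
$\|y\|_p^p\lesssim\delta^{p-1}$ by (S$_p$). Parseval's identity gives
$\|y\|_2^2\gtrsim\delta$. Since $\re\psi_J$ is bounded on $\Delta$,
\eqref{eq:poly} shows that the amplitude $Fe^{\psi_J-i\im P_J}$ has bounded
supremum and variation. Van der Corput's lemma \cite[Section~VIII.1.2]{Ste93}
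states that
\[
\Big|\int e^{i\varphi}G\Big|\lesssim\big(\inf|\varphi''|\big)^{-1/2}
\Big(\sup|G|+\int|G'|\Big)
\]
for a real phase $\varphi$ on an interval, so
$\|y\|_\infty\lesssim\delta D^{-1/2}$. Hence
\[
\delta\lesssim\|y\|_2^2\le\|y\|_p^p\,\|y\|_\infty^{2-p}
\lesssim\delta D^{-(2-p)/2},
\]
and $D\lesssim1$.

(b) Let $q=-\re P_J$. Then $|\Phi_J|\asymp e^{-q}$ on $\Omega$. By (D$_N$) we
have $q\ge-K$ on $\Omega$, and $q\ge cl^{1/2}-K$ at its endpoints. Choose a
smooth $\zeta\ge0$ with compact support in $(-1,1)$ such that
$\sum_{\nu\in\ZZ}\zeta(\cdot-\nu)=1$, and let
\[
\chi=1_\Omega\sum_{\nu\le l^{1/4}}\zeta(q-\nu).
\]
This function is smooth and $|\chi'|\lesssim l$. On the support of $1-\chi$
either $|\theta|\ge l^{-\beta}$ or $q\ge l^{1/4}-1$. In both cases $\Phi_J$ and
$\Phi_J'$ decay faster than any power of $l$. With $f=1$ or $f=1-e^{i\theta}$, it
follows from \eqref{eq:CB} that $\|(1-\chi)f\Phi_J\|_{\MM_1}\lesssim1/l$.

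Fix $\nu\le l^{1/4}$. The set $\{\theta\in\Omega:|q(\theta)-\nu|<1\}$ has at most
$2d$ components. Let $\Delta$ be one of them. We claim that $\im\psi_J$ is within
$O(1+|\nu|)$ of an affine function on $\Delta$. For $J'\subset J$ let $v(J')$ be
the mean of $-\re\psi_{J'}$ over $\Delta$. This is an additive function of $J'$
which is at most $1$ in modulus on singletons. Moreover $v(J')\ge-\log K$, with
$K$ as in (D$_N$), and $v(J)\le\nu+O(1)$. Go through $J$ from left to right,
making a cut whenever the value of $v$ accumulated since the last cut reaches
$1$. This divides $J$ into $O(1+|\nu|)$ blocks $J'$, each with $v(J')\le2$. For
each of them the function $\log K-\re\psi_{J'}$ is non-negative and has bounded
mean on $\Delta$, so by \eqref{eq:poly} it is bounded there. Thus
$|\Phi_{J'}|\ge\eta$ on $\Delta$ for a fixed $\eta>0$. Applying (P) to each $J'$
and summing proves the claim.

By the claim and \eqref{eq:poly} there is an integer $b$ such that
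\[
|\Delta|\,\big(|\psi_J'-ib|+|q'|\big)\lesssim1+|\nu|\quad\text{on }\Delta.
\]
Multiplication by $e^{-ib\theta}$ does not change the $\MM_1$-norm, so
\eqref{eq:CB} gives
\[
\big\|1_\Delta\zeta(q-\nu)f\Phi_J\big\|_{\MM_1}\lesssim
(1+|\nu|)e^{-\nu}\Big(\sup_\Delta|f|+|\Delta|\sup_\Delta|f'|\Big).
\]
For $f=1$ we sum over $\Delta$ and over $\nu\ge-K-1$ to obtain (S$_1$). For
$f=1-e^{i\theta}$ the right-hand side is at most a multiple of
$(1+|\nu|)e^{-\nu/2}\sup_\theta|\theta||\Phi_J(\theta)|^{1/2}$. Splitting $J$ into
two blocks of length at least $l/3$ shows that this supremum is at most
$\omega(l/3)$, and we sum once more.
\end{proof}

We are now in a position to state the first of our two main results.

\begin{thm}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}, let $1\le p\le\infty$, and let $N\ge2$ be
real. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $T$ is power-bounded on $\ell^p(\CC^m)$ and
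$\|T^n(I-T)\|=O(n^{-1/N})$ as $n\to\infty$.
\item[\textup{(ii)}] $T$ is power-bounded on $\ell^p(\CC^m)$,
$\sigma(T)\cap\T\subset\{1\}$, and $\|R(e^{i\theta},T)\|=O(|\theta|^{-N})$ as
$\theta\to0$.
\item[\textup{(iii)}] \textup{(D$_N$)} and \textup{(S$_p$)} hold.
\item[\textup{(iv)}] \textup{(D$_N$)} holds and, if $p\ne2$, so does
\textup{(P)}.
\end{enumerate}
For $N=2$ these are equivalent to \textup{(D$_2$)} alone, for every $p$. Whenever
\textup{(i)--(iv)} hold, there is $c>0$ such that for all large $n$
\begin{equation}\label{eq:exact}
n^{-1/2}\lesssim\omega(2n)\lesssim\|T^n(I-T)\|\lesssim\omega(cn)\lesssim n^{-1/N}.
\end{equation}
\end{thm}

\begin{proof}
The implication (i)$\Rightarrow$(ii) holds for every operator; see
\cite{Nev93,Sei16}. Indeed, for $\lambda=e^{i\theta}\ne1$,
\[
\lambda^n(\lambda-1)+T^n(I-T)
=(\lambda-T)\Big(T^n+(\lambda-1)\sum_{j=0}^{n-1}\lambda^{n-1-j}T^j\Big).
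\]
We may choose $n\lesssim|\theta|^{-N}$ with $\|T^n(I-T)\|\le|\lambda-1|/2$. The
left-hand side is then invertible, and
$\|R(\lambda,T)\|\lesssim n+|\theta|^{-1}$.

If (ii) holds, Lemma~\ref{lem:res} gives \eqref{eq:W}, and
Proposition~\ref{prp:transfer} then gives (S$_p$). In particular the $\Phi_J$ are
uniformly bounded, so (D$_N$) holds by the second part of Lemma~\ref{lem:res}.
This proves (iii). The implication (iii)$\Rightarrow$(iv) and the fact that
(D$_2$) implies (P) are contained in Proposition~\ref{prp:phase}(a).

Assume (iv). Then (S$_p$) holds and
$\|(1-e^{i\theta})\Phi_J\|_{\MM_p}\lesssim\omega(|J|/3)+|J|^{-1}$. This is
immediate if $p=2$ and follows from Proposition~\ref{prp:phase}(b) otherwise. By
Proposition~\ref{prp:transfer}, $T$ is power-bounded, and the two middle
inequalities in \eqref{eq:exact} hold up to errors $O(1/n)$. Condition (D$_N$)
gives $\omega(n)\lesssim n^{-1/N}$. By \eqref{eq:taylor} we have
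$|\Phi_J(\theta)\Phi_J(-\theta)|\gtrsim1$ for $\theta=\theta_0|J|^{-1/2}$, so
$\omega(n)\gtrsim n^{-1/2}$. The errors can therefore be absorbed, which proves
\eqref{eq:exact} and (i).
\end{proof}

For $p=2$ the equivalence of (i) and (ii) is a known property of Hilbert space
operators, whereas the general Banach space theory loses a logarithm
\cite{Sei16}.

Our second main result describes individual solutions. Let $Q$ be the diagonal
operator with entries $R(1,A_k)$, let $M=CQ$, and let
$Z_n=\frac1n\sum_{j=1}^nS^j$. We call $v\in\CC^r$ \emph{admissible} if $p=\infty$
or $v=0$. For admissible $v$ and $x_0\in X$ we put
\[
z(v)=\big(R(1,A_k)B_kv\big)_{k\in\ZZ},\qquad
\EE_n(v)=\big\|Z_n\big(Mx_0-(\tau_kv)_{k\in\ZZ}\big)\big\|_{\ell^p}.
\]

\begin{thm}\label{thm:asymp}
Assume \textup{(A1)} and \textup{(A2)}, and suppose that the equivalent conditions
of Theorem~\ref{thm:main} hold for some $p$ and $N$. Let $x_0\in X$,
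$x(n)=T^nx_0$ and $0<\gamma\le1$.
\begin{enumerate}
\item[\textup{(a)}] The solution converges in $X$ if and only if $\EE_n(v)\to0$
for some admissible $v$, and the limit is then $z(v)$. All solutions converge if
and only if $1<p<\infty$.
\item[\textup{(b)}] If $\EE_n(v)=O(n^{-\gamma})$, then
$\|x(n)-z(v)\|=O(n^{-\gamma/N})$.
\item[\textup{(c)}] If $\|x(n)-z(v)\|=O(n^{-\gamma/2})$, then
$\EE_n(v)=O(n^{-\gamma})$ when $\gamma<1$, and $\EE_n(v)=O(n^{-1}\log n)$ when
$\gamma=1$.
\item[\textup{(d)}] For every $x_0$ we have $\|x(n+1)-x(n)\|=O(n^{-1/N})$.
\end{enumerate}
If $\omega(n)\gtrsim n^{-1/N}$, as is always the case for $N=2$, then the rate in
\textup{(d)} and the rate in \textup{(b)} for $\gamma=1$ cannot be replaced by any
positive sequence which is $o(n^{-1/N})$.
\end{thm}

\begin{proof}
Let $\tau$ be the diagonal operator with entries $\tau_k$. By (A2) and its
derivative at $\lambda=1$ we have $MB=I$ and $MQB=\tau$. Since $I-T=Q^{-1}-BSC$,
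it follows that
\begin{align}
M(I-T)&=(I-S)C,& MQ(I-T)&=M-\tau SC,\label{eq:left}\\
(I-T)Q&=I-BSM,& (I-T)QB&=B(I-S).\label{eq:right}
\end{align}
If $Tz=z$, then $Cz$ is constant by \eqref{eq:left}, and $z=QBSCz$. So the fixed
points of $T$ in $X$ are the vectors $z(v)$ with $v$ admissible; the converse
inclusion follows from \eqref{eq:right}. Moreover $Mz(v)=(\tau_kv)$. Thus for
$x=x_0-z(v)$ we have $\EE_n(v)=\|Z_nMx\|$ and $x(n)-z(v)=T^nx$.

(a), (b) Since $x=T^nx+(I-T)\sum_{j<n}T^jx$ and $\|Z_L(I-S)\|\le2/L$,
\eqref{eq:left} gives
\[
\|Z_LMx\|\lesssim\|T^nx\|+nL^{-1}\|x\|.
\]
In the other direction, $S-Z_L=(I-S)\Theta_L$ with
$\Theta_L=\frac1L\sum_{j=1}^{L-1}jZ_j$. By \eqref{eq:right},
$x=(I-T)(Qx+QB\Theta_LMx)+BZ_LMx$, and hence
\[
\|T^nx\|\lesssim\|Z_LMx\|+n^{-1/N}\Big(\|x\|+\max_{j\le L}j\|Z_jMx\|\Big).
\]
These two estimates show that $T^nx\to0$ if and only if $Z_LMx\to0$. Any limit of
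a solution is a fixed point, so the first assertion of (a) follows. Taking
$L=\lceil n^{1/N}\rceil$ proves (b).

For $1<p<\infty$ we have $Z_n\to0$ strongly, so all solutions converge. For the
other cases take $x_0=Bu$, so that $Mx_0=u$. If $p=1$ and $u$ has exactly one
non-zero entry, then $\EE_n(0)=\|u\|$ for all $n$. If $p=\infty$, let $u_k=0$ for
$k<0$ and $u_k=u_0\ne0$ for $k\ge0$, and suppose that $\EE_n(v)\to0$. Averages
over negative indices force $v=0$, by Lemma~\ref{lem:loc}(c), and averages over
positive indices then give a contradiction.

(c) We test the solution against a profile which moves with the signal, adding a
corrector as in homogenisation theory. By (D$_N$) and \eqref{eq:taylor},
$|\im(\xi_k-\xi_j)|\lesssim|k-j|^{1/2}$. For $L\in\NN$ and $0\le n\le L^2$ put
\[
\zeta_{kj}(n)=(\xi_k-\xi_j+n)/L.
\]
Lemma~\ref{lem:loc}(c) gives $|k-j|\lesssim L^2(1+|\re\zeta_{kj}(n)|)$, and so
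$|\im\zeta_{kj}(n)|\lesssim(1+|\re\zeta_{kj}(n)|)^{1/2}$. Hence there is a fixed
region $\Pi=\{\zeta:|\im\zeta|\le K+|\re\zeta|/2\}$ which contains the discs of
radius $\Lambda+2$ about all these points. Let $F_k$, $k\in\ZZ$, be entire
functions with $|F_k(\zeta)|\lesssim(1+|\zeta|)^{-2}$ on $\Pi$, uniformly in $k$.
By Cauchy's estimates, $F_k'$ and $F_k''$ satisfy the same bound within distance
$\Lambda+1$ of the points $\zeta_{kj}(n)$. We claim that, with a constant
depending on $x$,
\begin{equation}\label{eq:test}
\Big\|\Big(\sum_jF_k\big((\xi_k-\xi_j)/L\big)(Mx)_j\Big)_{k\in\ZZ}\Big\|
\lesssim L^{1-\gamma}.
\end{equation}
To see this, define
\[
e_k(n)=\sum_jF_k(\zeta_{kj}(n))(MT^nx)_j
+\frac1L\sum_jF_k'(\zeta_{kj}(n))(MQT^nx)_j.
\]
With $u=MT^nx$ and $y=CT^nx$, the identities \eqref{eq:left} read
\[
MT^{n+1}x=u-y+Sy,\qquad MQT^{n+1}x=MQT^nx-u+\tau Sy.
\]
Note that $\zeta_{kj}(n+1)-\zeta_{kj}(n)=1/L$ and
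$\zeta_{kj}(n)-\zeta_{k,j-1}(n)=-\tau_j/L$. Summation by parts and Taylor's
formula show that, as $n$ increases by one, the first term of $e_k(n)$ changes by
\[
\frac1L\sum_jF_k'(\zeta_{kj}(n))(u_j-\tau_jy_{j-1})
\]
and the second by the negative of this quantity. In both cases the error is at
most a multiple of $L^{-2}\sum_j(1+|\zeta_{kj}(n)|)^{-2}\|(T^nx)_j\|$. By
Lemma~\ref{lem:loc}(c), the matrix with entries $(1+|\zeta_{kj}(n)|)^{-2}$ has
row and column sums $O(L)$. Therefore $\|e(n)\|\lesssim L\|T^nx\|$ and
$\|e(n+1)-e(n)\|\lesssim L^{-1}\|T^nx\|$, and so
\[
\|e(0)\|\lesssim L\|T^{L^2}x\|+L^{-1}\sum_{n<L^2}\|T^nx\|\lesssim L^{1-\gamma}.
\]
The second term of $e(0)$ has norm $O(1)$, and \eqref{eq:test} follows.

Now let $H(\zeta)=\pi^{-1/2}\int_{-\infty}^\zeta e^{-t^2}\,\dd t$. Within a
bounded distance of $\Pi$, the function $H$ tends to $0$ as $\re\zeta\to-\infty$
and to $1$ as $\re\zeta\to\infty$, faster than any power of $|\zeta|$. So
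\eqref{eq:test} applies to $G(\zeta)=H(\zeta)-H(\zeta/2)$ and to
$F_k(\zeta)=H(\zeta)-H(\zeta-b_k)$ whenever $|b_k|\le2\Lambda$. Also
$D_{kj}=1_{\{j\le k\}}-H(\xi_k-\xi_j)$ is $O((1+|k-j|)^{-2})$. For
$2^\mu\le n<2^{\mu+1}$ we write
\[
1_{\{j\le k\}}=D_{kj}+\sum_{\nu=0}^{\mu-1}G\big(2^{-\nu}(\xi_k-\xi_j)\big)
+H\big(2^{-\mu}(\xi_k-\xi_j)\big)
\]
and subtract the same identity with $k-n$ in place of $k$. The last terms combine
to give $F_k(2^{-\mu}(\xi_k-\xi_j))$ with $b_k=2^{-\mu}(\xi_k-\xi_{k-n})$.
Multiplying by $(Mx)_j$, summing over $j$ and using \eqref{eq:test}, we obtain
\[
n\|Z_nMx\|\lesssim1+\sum_{\nu=0}^\mu2^{\nu(1-\gamma)},
\]
which proves (c).

Part (d) is immediate from Theorem~\ref{thm:main}. If $x_0$ lies in the range of
$I-T$, then $\EE_n(0)=O(1/n)$ by \eqref{eq:left}. The optimality statements
therefore follow from \eqref{eq:exact} and the uniform boundedness principle.
\end{proof}

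\begin{rem}
(a) In \cite{PS18} the system is $(Tx)_k=T_0x_k+T_1x_{k-1}$, with
$\sigma(T_0)=\{1-\alpha\}$ and $T_1R(\lambda,T_0)T_1=\phi(\lambda)T_1$ for
$\phi(\lambda)=\alpha^j(\lambda-1+\alpha)^{-j}$. Factorising $T_1=B_0C_0$ with
$B_0$ injective and $C_0$ surjective puts this in our form, and (D$_2$) holds.
Thus \cite[Theorem~2.7]{PS18} is a special case of parts (a), (b) and (d) of
Theorem~\ref{thm:asymp}, with $N=2$ and $\gamma=1$. The vector $y_0$ appearing
there is $\tau_0B_0v$.

(b) The logarithm in Theorem~\ref{thm:asymp}(c) is needed. In \eqref{eq:toy} take
$\alpha_k=1/2$, $p=\infty$ and the initial sequence with entries $1/k$ for
$k\ne0$ and $0$ for $k=0$. These are the Fourier coefficients of a bounded
function, so
$\|x(n)\|\lesssim\int_{-\pi}^\pi|\cos(\theta/2)|^n\,\dd\theta\lesssim n^{-1/2}$.
On the other hand $\EE_n(0)\gtrsim n^{-1}\log n$.
\end{rem}

\section{Examples in discrete time}\label{sec:ex}

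We return first to \eqref{eq:toy}. Here $A_k=1-\alpha_k$, $B_k=\alpha_k$ and
$C_k=1$, so that $\phi_k(\lambda)=\alpha_k/(\lambda-1+\alpha_k)$ and
$\tau_k=1/\alpha_k$. The next result says that overshooting agents are harmless
as long as they are outweighed by cautious ones.

\begin{cor}
Let $1\le p\le\infty$ and suppose that $\varepsilon\le\alpha_k\le2-\varepsilon$
for some $\varepsilon>0$ and all $k$. The operator in \eqref{eq:toy} is
power-bounded with $\|T^n(I-T)\|=O(n^{-1/2})$ if and only if
\begin{equation}\label{eq:alpha}
\sup_{|J|=L}\prod_{k\in J}\frac{\alpha_k}{2-\alpha_k}<1
\quad\text{for some }L\in\NN.
\end{equation}
In that case a solution converges if and only if, for some admissible $v\in\CC$,
\[
\EE_n(v)=\Big\|Z_n\Big(\frac{x_k(0)-v}{\alpha_k}\Big)_{k\in\ZZ}\Big\|\to0,
\]
and the limit is the constant sequence with entry $v$. For $0<\gamma<1$ the
convergence has rate $O(n^{-\gamma/2})$ if and only if $\EE_n(v)=O(n^{-\gamma})$.
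\end{cor}

\begin{proof}
With $u=\sin^2(\theta/2)$ we have
$|\phi_k(e^{i\theta})|^{-2}=1-u+u|\phi_k(-1)|^{-2}$. The inequality between the
arithmetic and geometric means gives $|\Phi_J(\theta)|\le|\Phi_J(\pi)|^u$. Since
$|\phi_k(-1)|=\alpha_k/(2-\alpha_k)$, (D$_2$) is equivalent to \eqref{eq:alpha}.
Now apply Theorems~\ref{thm:main} and~\ref{thm:asymp}.
\end{proof}

For chains built from finitely many types of agent, each of which damps all
non-zero frequencies, the conditions reduce to counting. For identical agents the
criterion below is the familiar one of Thom\'ee \cite{Tho65}.

\begin{cor}\label{cor:types}
Assume \textup{(A1)} and \textup{(A2)}. Suppose that only finitely many of the
$\phi_k$ are distinct and that $|\phi_k|<1$ on $\T\setminus\{1\}$. Let $n_k$ be
the even order of vanishing of $1-|\phi_k(e^{i\theta})|$ at $0$, and let $N$ be
the largest integer for which there are arbitrarily long blocks on which
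$n_k\ge N$. For $J\ne\emptyset$ define $\delta_J\in(0,1]$ by
$\sum_{k\in J}\delta_J^{n_k}=1$. Then $T$ is power-bounded for $p=2$. For
$p\ne2$ it is power-bounded if and only if
\begin{equation}\label{eq:cumulant}
\sup_J\,\delta_J^\nu\,\big|\im\psi_J^{(\nu)}(0)\big|<\infty,\quad2\le\nu<N.
\end{equation}
Whenever $T$ is power-bounded, $\|T^n(I-T)\|\asymp n^{-1/N}$ and
Theorem~\ref{thm:asymp} applies.
\end{cor}

\begin{proof}
We have $|\phi_k(e^{i\theta})|\le\exp(-c|\theta|^{n_k})$ for $|\theta|\le\pi$ and
$|\phi_k(e^{i\theta})|\ge\exp(-K|\theta|^{n_k})$ for $|\theta|\le\theta_0$. Every
block of a certain fixed length contains an agent with $n_k\le N$. Hence (D$_N$)
holds and $|J|\delta_J^N\lesssim1$. The blocks on which $n_k\ge N$ show that
$\omega(n)\asymp n^{-1/N}$.

Moreover $|\Phi_J(\theta)|\gtrsim1$ for $|\theta|\le\theta_0\delta_J$, and
$|\Phi_J(\theta)|\le\exp(-c\theta^2/\delta_J^2)$ for $\delta_J\le|\theta|\le\pi$.
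For long blocks and $|\theta|\lesssim\delta_J$, the function $\psi_J$ differs by
$O(1)$ from its Taylor polynomial of degree $N-1$. So (P) holds if and only if
the imaginary part of this polynomial is, uniformly in $J$, within bounded
distance of an affine function on $[-\theta_0\delta_J,\theta_0\delta_J]$. This is
\eqref{eq:cumulant}. The result follows from Proposition~\ref{prp:transfer} and
Theorem~\ref{thm:main}.
\end{proof}

As a first illustration we take the position and velocity model of
\cite[Section~3]{PS18} with agent-dependent feedback,
\[
A_k=\begin{pmatrix}1&1\\-a_k&0\end{pmatrix},\quad
B_k=\begin{pmatrix}-1\\0\end{pmatrix},\quad C_k=\begin{pmatrix}0&1\end{pmatrix},
\quad a_k\in\{\tfrac14,\tfrac13\}.
\]
Then $\phi_k(\lambda)=a_k/(\lambda^2-\lambda+a_k)$ and, with $u=\sin^2(\theta/2)$,
\[
|\phi_k(e^{i\theta})|^{-2}=1+4(1-3a_k)a_k^{-2}u+16a_k^{-1}u^2.
\]
If $a_k=1/4$, then $n_k=2$. If $a_k=1/3$, then $n_k=4$ and
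$\psi_k(\theta)=-3i\theta-i\theta^3+O(\theta^4)$. Corollary~\ref{cor:types}
yields a dichotomy. If the runs of consecutive agents with $a_k=1/3$ have bounded
length, then $T$ is power-bounded for every $p$ and the rate is $n^{-1/2}$.
Otherwise $T$ is power-bounded only for $p=2$, and the rate is $n^{-1/4}$.

In our second illustration the dispersion caused by one type of agent is undone
by the other. Let
\[
\phi_+(\lambda)=\frac{-\lambda^{-1}+6\lambda^{-2}+3\lambda^{-3}}8,\qquad
\phi_-(\lambda)=\frac{3\lambda^{-1}+6\lambda^{-2}-\lambda^{-3}}8.
\]
The coefficients are those of a Lax--Wendroff scheme. Both functions are realised
with $m=3$ and $r=1$ by taking $A_k$ to be the lower shift matrix, $B_k$ the
first basis vector and $C_k$ the row of coefficients. A calculation gives
\[
|\phi_\pm(e^{i\theta})|^2=1-\tfrac34\sin^4(\theta/2),\qquad\psi_\pm''(0)=0,
\qquad\psi_\pm'''(0)=\pm\tfrac38i.
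\]
Let agent $k$ have type $\epsilon_k\in\{+1,-1\}$. Then $N=4$ and
$\delta_J=|J|^{-1/4}$, so for $p\ne2$ the operator $T$ is power-bounded if and
only if
\[
\Big|\sum_{k\in J}\epsilon_k\Big|\lesssim|J|^{3/4}
\]
for all blocks $J$. In that case $\|T^n(I-T)\|\asymp n^{-1/4}$. In particular,
neither type is stable on its own when $p\ne2$.

\section{Passing to continuous time}\label{sec:cont}

We now consider the Cauchy problem $\dot x(t)=\cA x(t)$, $x(0)=x_0\in X$, where
$\cA=A+BSC$. The standing assumptions take the following form.
\begin{enumerate}
\item[(B1)] The matrices $A_k,B_k,C_k$ are bounded in $k$, and the eigenvalues of
all the $A_k$ lie in a fixed compact subset of the open left half-plane.
\item[(B2)] There are scalar functions $\phi_k$ with $\phi_k(0)=1$ and
$C_kR(\lambda,A_k)B_k=\phi_k(\lambda)I$ for $\lambda\notin\sigma(A_k)$.
\end{enumerate}
We define $M$, $z(v)$ and $\EE_n(v)$ as before, using $R(0,A_k)$ in place of
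$R(1,A_k)$ and $\tau_k=-\phi_k'(0)$. The next theorem extends
\cite[Theorem~4.1]{PS18}. Its proof follows that paper in passing to the operator
$I+\varepsilon\cA$. The link between this operator and the rate $t^{-1/2}$ is due
to Dungey \cite{Dun08}, and we include the short argument because we need it for
individual orbits.

\begin{thm}\label{thm:cont}
Assume \textup{(B1)} and \textup{(B2)}, and let $1\le p\le\infty$. The following
are equivalent.
\begin{enumerate}
\item[\textup{(i)}] The semigroup $(e^{t\cA})_{t\ge0}$ is bounded and
$\|\cA e^{t\cA}\|=O(t^{-1/2})$ as $t\to\infty$.
\item[\textup{(ii)}] There are $K,c>0$ such that
$\prod_{k\in J}|\phi_k(is)|\le K\exp(-c|J|\min\{s^2,1\})$ for all blocks $J$ and
all $s\in\RR$.
\end{enumerate}
In that case $\|\cA e^{t\cA}\|\asymp t^{-1/2}$ as $t\to\infty$, and parts
\textup{(a)--(d)} of Theorem~\ref{thm:asymp} hold with $N=2$ for
$x(t)=e^{t\cA}x_0$. Here the rates for the solution are powers of $t$, and
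$\dot x(t)$ replaces $x(n+1)-x(n)$.
\end{thm}

\begin{proof}
For small $\varepsilon>0$ the operator $T=I+\varepsilon\cA$ satisfies (A1) and
(A2), with coefficients $(I+\varepsilon A_k,\varepsilon B_k,C_k)$ and
characteristic functions $\phi_k((\,\cdot-1)/\varepsilon)$. Its vectors $z(v)$
are those of $\cA$, and its quantities $\EE_n(v)$ differ only by the factor
$1/\varepsilon$.

Assume (ii). We show that $T$ satisfies (D$_2$) if $\varepsilon$ is small. It is
enough to prove that
\begin{equation}\label{eq:circle}
\prod_{k\in J}|\phi_k(\lambda)|\lesssim\exp\big(-c|J|\min\{|\lambda|^2,1\}\big)
\quad\text{when }|1+\varepsilon\lambda|=1.
\end{equation}
Choose $0<r_0<1<r_1$ such that the functions $\log\phi_k$ are uniformly Lipschitz
for $|\lambda|\le r_0$ and $|\phi_k(\lambda)|\le1/2$ for $|\lambda|\ge r_1$. We
need only consider $|\lambda|\le r_1$. With $s=\im\lambda$ we have
$|\lambda-is|=\varepsilon|\lambda|^2/2$, and $|s|\ge|\lambda|/2$ if
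$\varepsilon r_1\le1$. For $|\lambda|\le r_0$ it follows that
$|\phi_k(\lambda)|\le|\phi_k(is)|\exp(K\varepsilon|\lambda|^2)$, which gives
\eqref{eq:circle} for small $\varepsilon$. For $r_0\le|\lambda|\le r_1$,
condition (ii) provides $L$, independent of $\varepsilon$, such that all products
over blocks of length $L$ have modulus at most $1/4$ at $is$. By equicontinuity
they have modulus at most $1/2$ at $\lambda$ when $\varepsilon$ is small, and
\eqref{eq:circle} follows again.

Thus Theorem~\ref{thm:main} applies to $T$ with $N=2$. The formula
\begin{equation}\label{eq:poisson}
e^{t\cA}=e^{-t/\varepsilon}\sum_{n=0}^\infty\frac{(t/\varepsilon)^n}{n!}T^n
\end{equation}
shows that the semigroup is bounded and that $T^nx\to0$ implies $e^{t\cA}x\to0$.
By Jensen's inequality it also turns a bound $\|T^nx\|\le K(n+1)^{-a}$, where
$0<a\le1$, into $\|e^{t\cA}x\|\le K(\varepsilon/t)^a$. In particular (i) holds.

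Conversely, assume (i). Then $\|\cA^{2j}e^{t\cA}\|\le(Kj/t)^j$ for $j\ge1$ and
$t>0$. Write $\log(1+\zeta)=\zeta+\zeta^2h(\zeta)$, and note that
$\|h(\varepsilon\cA)\|\le1$ if $\varepsilon\|\cA\|\le1/2$. For $n\ge1$ we have
\[
T^n=\Big(\sum_{j=0}^\infty\frac{(n\varepsilon^2)^j}{j!}h(\varepsilon\cA)^j
\cA^{2j}e^{n\varepsilon\cA/2}\Big)e^{n\varepsilon\cA/2}.
\]
For $j\ge1$ the $j$th summand has norm at most $(2K\varepsilon j)^j/j!$, so for
small $\varepsilon$
\begin{equation}\label{eq:back}
\|T^nx\|\lesssim\|e^{n\varepsilon\cA/2}x\|,\quad x\in X,\ n\ge1.
\end{equation}
Hence $T$ satisfies Theorem~\ref{thm:main}(i) with $N=2$, and therefore (D$_2$).
The functions $(1+\varepsilon\lambda)^{|J|}\prod_{k\in J}\phi_k(\lambda)$ are then
uniformly bounded on the circle $|1+\varepsilon\lambda|=1$, and they are
holomorphic outside it, including at infinity. The maximum principle gives
$\prod_{k\in J}|\phi_k(is)|\le K(1+\varepsilon^2s^2)^{-|J|/2}$, which implies
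(ii).

Finally, fix $\varepsilon$ small enough for both arguments. By \eqref{eq:poisson}
and \eqref{eq:back}, the orbits of $T$ and of the semigroup converge for the same
initial values, to the same limits and with the same rates of order at most one.
The remaining assertions follow from Theorem~\ref{thm:asymp} and
\eqref{eq:exact}.
\end{proof}

\begin{rem}
This argument is specific to $N=2$, since (D$_N$) with $N>2$ need not survive the
passage from the imaginary axis to a circle. We make no claim about slower rates
in continuous time.
\end{rem}

\section{A platoon in continuous time}\label{sec:cont_ex}

We end with the platoon model of \cite[Section~5]{PS18}, now allowing each
vehicle its own controller. The state of vehicle $k$ consists of its spacing
error $y_k$, the deviation of its velocity from the target velocity, and its
acceleration. The coefficients are
\[
A_k=\begin{pmatrix}0&1&0\\0&0&1\\-\alpha_{0,k}&-\alpha_{1,k}&-\alpha_{2,k}
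\end{pmatrix},\qquad B_k=\begin{pmatrix}-1\\0\\0\end{pmatrix},\qquad
C_k=\begin{pmatrix}0&1&0\end{pmatrix}.
\]
Paunonen and Seifert treat the case in which all the triples
$(\alpha_{0,k},\alpha_{1,k},\alpha_{2,k})$ equal $(\zeta^3,3\zeta^2,3\zeta)$ for
one $\zeta>0$. Such triples belong to the set
\[
U=\big\{(\alpha_0,\alpha_1,\alpha_2)\in(0,\infty)^3:
\alpha_1^2>2\alpha_0\alpha_2,\ \alpha_2^2\ge2\alpha_1\big\}.
\]

\begin{cor}
Let $1\le p\le\infty$, suppose that the triples
$(\alpha_{0,k},\alpha_{1,k},\alpha_{2,k})$ lie in a compact subset of $U$, and
put $\tau_k=\alpha_{1,k}/\alpha_{0,k}$.
\begin{enumerate}
\item[\textup{(a)}] A solution converges if and only if
$\EE_n(v)=\|Z_n(y_k(0)+\tau_kv)_{k\in\ZZ}\|\to0$ for some admissible $v\in\CC$.
The limit $z$ then has entries $(-\tau_kv,v,0)^\top$.
\item[\textup{(b)}] If $\EE_n(v)=O(n^{-\gamma})$ with $0<\gamma\le1$, then
$\|x(t)-z\|=O(t^{-\gamma/2})$. For $\gamma<1$ the converse is also true.
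\item[\textup{(c)}] Every solution satisfies $\|\dot x(t)\|=O(t^{-1/2})$, and
this rate is optimal.
\end{enumerate}
\end{cor}

\begin{proof}
For a triple in $U$ let
$q(\lambda)=\lambda^3+\alpha_2\lambda^2+\alpha_1\lambda+\alpha_0$. Multiplying the
two defining inequalities gives $\alpha_1\alpha_2>4\alpha_0$, so the roots of $q$
lie in the open left half-plane by the Routh--Hurwitz criterion. The
characteristic function is $\alpha_0/q$, and
\[
|q(is)|^2=\alpha_0^2+(\alpha_1^2-2\alpha_0\alpha_2)s^2
+(\alpha_2^2-2\alpha_1)s^4+s^6.
\]
By compactness, (B1) and (B2) hold and $|\phi_k(is)|^2\le(1+cs^2)^{-1}$ for all
$k$. So condition (ii) of Theorem~\ref{thm:cont} is satisfied. It remains to
observe that $(Mx_0)_k=-y_k(0)$, $-\phi_k'(0)=\tau_k$ and
$R(0,A_k)B_k=(-\tau_k,1,0)^\top$.
\end{proof}

\end{document}
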